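# Pitman–Yor Mixtures Cannot Improve the Plugin Sample-Size Exponent for Words of Independent Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much Bayesian entropy estimation with Pitman–Yor mixtures can gain from a better mixing measure. We study words of $L$ independent bits, in three equal groups with unknown rates in $(0,1/2)$, given $N=\lceil e^{RL}\rceil$ samples, as $L\to\infty$. Fix any open set of rates and any $R>0$ below the largest entropy per bit in that set. We show that the posterior mean under every mixture of Pitman–Yor processes and symmetric Dirichlet distributions has worst-case error at least of order $L$. The mixing measure may be improper and may depend on $L$ and $N$, so the bound covers the NSB and PYM estimators. The threshold is sharp and equals that of the plugin estimator. In contrast, on compact sets of rates, three coincidence counts recover the entropy per bit once $R$ exceeds three quarters of the Rényi entropy per bit of order four. We also find the limit of the PYM estimate per bit for $R$ between the onset of triple coincidences and the plugin threshold. In this range, under the prior used by Archer, Park and Pillow, the estimate grows exponentially in $L$, although the entropy is at most $L\log 2$.

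**Keywords:** entropy, Bayesian estimation, Pitman–Yor process, lower bounds, occupancy problems, neural coding

## 1 Introduction

In neuroscience and linguistics, entropy is often estimated from samples of long words, such as the binary pattern of spikes across a population of neurons. The number of typical words grows exponentially with their length, so most are never observed. The plugin estimator then needs roughly $e^H$ samples, where $H$ is the entropy. Much of the appeal of Bayesian estimators lies in the hope of using far fewer.

Nemenman, Shafee and Bialek (2002) mixed Dirichlet priors so as to make the prior on $H$ nearly flat, giving the NSB estimator. Archer, Park and Pillow (2014) extended this construction to Pitman–Yor processes, which allow unknown alphabets and heavy tails. Their Pitman–Yor mixture (PYM) estimator is intended for undersampled data, and binary words are one of its motivating examples. They close by asking how to select the prior on tail behavior, and how that choice affects convergence.

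We study these questions for words of independent bits. Our main result is that no mixing measure improves on the sample-size exponent of the plugin estimator, even on an arbitrarily small open subset of a three-parameter family. On the same family, an estimator that sees exactly the same summary of the data succeeds with exponentially fewer samples. For rates near $0.1$, the two sample sizes are about $e^{0.325L}$ and $e^{0.105L}$. The ratio of the exponents tends to infinity as the rates tend to zero.

The proof rests on a monotonicity that no mixing measure can remove. When repeated observations become concentrated on fewer words, the Pitman–Yor evidence favors heavier tails, and hence larger entropy. We construct sources whose entropy moves in the opposite direction. The same mechanism makes the published PYM estimator diverge on independent flips of a single biased coin.

Section 2 defines the model and reviews earlier work. Section 3 gives two approximations that hold uniformly over the Pitman–Yor family. Section 4 states the main results. All proofs are in the appendices.

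## 2 Entropy Estimation for Binary Words

Let $L$ be a multiple of three and let $\theta\in\Theta=(0,1/2)^3$. Under $\pi_\theta$, a word $w\in\{0,1\}^L$ has independent bits, of which $L/3$ are Bernoulli$(\theta_i)$ for each $i$. Equal rates give i.i.d. bits. Define

$$
\Lambda(s)=\frac13\sum_{i=1}^3\log\big(\theta_i^s+(1-\theta_i)^s\big),\qquad h_s=\frac{\Lambda(s)}{1-s},\qquad h_1=-\Lambda'(1).
$$

Then $\sum_w\pi_\theta(w)^s=e^{L\Lambda(s)}$, and $h_s$ is the Rényi entropy per bit of order $s$. The target is $H(\pi_\theta)=Lh_1$.

The data $\mathbf x$ are $N=\lceil e^{RL}\rceil$ independent words, where $R>0$ is fixed and $L\to\infty$. Let $n_w$ be the count of $w$, and let $K$ be the number of distinct words observed. We use three further statistics:

$$
\Delta=N-K=\sum_w(n_w-1)_+,\qquad T=\sum_w(n_w-2)_+,\qquad S=\sum_w\sum_{j=2}^{n_w-1}\log(j-1).
$$

All our estimators depend only on the *multiplicities*, that is, on how many words occur once, twice, and so on. An estimator that inspects the bits and knows that they are independent faces a much easier problem. The letters $c,C$ denote positive constants that may change from line to line.

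### 2.1 Plugin estimator and minimax theory

The plugin estimate never exceeds $\log N$, so it fails when $R<h_1$. It recovers the entropy per bit when $R>h_1$. Dębowski (2016) proves this dichotomy for stationary ergodic sources.

Over all distributions on $\mathcal A$ symbols, constant accuracy requires order $\mathcal A/\log\mathcal A$ samples (Valiant and Valiant, 2011; Jiao et al., 2015; Wu and Yang, 2016). The closest earlier lower bound for Bayesian estimators is due to Han, Jiao and Weissman (2015). They show that estimators based on a single symmetric Dirichlet prior lose the logarithmic factor. Our bound covers arbitrary mixtures over both Pitman–Yor parameters, holds locally in a parametric family, and exhibits a loss in the exponent.

### 2.2 Coincidence-based and Bayesian estimators

Ma (1981) observed that coincidences determine the entropy of a uniform distribution from about $e^{H/2}$ samples. Nemenman (2011) related NSB to this observation. Hernández, Roman and Nemenman (2022) studied NSB and PYM for $e^{H/2}<N<e^H$. Using expansions supported by simulations, they found that both estimators depend mainly on a few statistics, including $\Delta$ and the number $\Delta-T$ of repeated symbols. Section 3 follows their viewpoint, with error bounds uniform enough to allow any mixing measure.

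Other developments include entropy formulas for Gibbs-type priors (Cerquetti, 2014) and another Pitman–Yor-based estimator (Hashino and Tsukuda, 2026).

### 2.3 Coincidence exponents

Let $\phi(s)=sR+\Lambda(s)$. For $k=2,3$, let $\phi_k$ be the minimum of $\phi$ on $[1,k]$, attained at $s_k$. Lemma 6 shows that $\phi_2$ and $\phi_3$ are the growth exponents of $\Delta$ and $T$.

The function $\phi(s)/s=R+L^{-1}\log\|\pi_\theta\|_s$ is decreasing, so $\phi_k>0$ exactly when $R>(1-1/k)h_k$. Also, $\phi$ is strictly convex, with $\phi(1)=R$ and $\phi'(1)=R-h_1$. Hence

$$
\tfrac23h_3<R<h_1\quad\Longrightarrow\quad 0<\phi_3\le\phi_2<R,\qquad 2\phi_2<R+\phi_3. \tag{1}
$$

The last inequality follows by evaluating $\phi$ at $(1+s_3)/2$.

## 3 Dirichlet and Pitman–Yor Mixtures

### 3.1 Mixture estimators

The Pitman–Yor process has discount $0\le d<1$ and concentration $\alpha>-d$. We also allow $d<0$ with $\alpha=\mathcal A|d|$, which is the symmetric Dirichlet prior with parameter $|d|$ on $\mathcal A$ symbols. Let $\psi$ be the digamma function. In both cases, the evidence for the partition induced by the sample and the posterior mean of the entropy are (Pitman, 2006; Archer et al., 2014)

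$$
p(\mathbf x\mid d,\alpha)=\frac{\prod_{l=1}^{K-1}(\alpha+ld)\ \prod_w\prod_{j=1}^{n_w-1}(j-d)}{\prod_{j=1}^{N-1}(\alpha+j)}, \tag{2}
$$

$$
G(\mathbf x;d,\alpha)=\psi(\alpha+N+1)-\frac{\alpha+Kd}{\alpha+N}\psi(1-d)-\sum_{w:\,n_w>0}\frac{n_w-d}{\alpha+N}\psi(n_w-d+1). \tag{3}
$$

Any $\sigma$-finite measure $\mu$ on these parameters defines a *mixture estimator*

$$
\hat H_\mu(\mathbf x)=\frac{\int G(\mathbf x;d,\alpha)\,p(\mathbf x\mid d,\alpha)\,\mathrm d\mu}{\int p(\mathbf x\mid d,\alpha)\,\mathrm d\mu}.
$$

If the posterior does not exist, we set $\hat H_\mu=\infty$. For NSB, $\mu$ is carried by the line $\alpha=\mathcal A|d|$. For PYM, Archer et al. use the coordinates

$$
\xi=\psi(\alpha+1)-\psi(1-d),\qquad \gamma=\frac{\psi(1)-\psi(1-d)}{\xi},
$$

where $\xi$, which they call $h$, is the prior mean entropy. For a probability measure $Q$ on $[0,1)$, we write $\hat H_Q$ for the estimator with $\mu=\mathrm d\xi\,Q(\mathrm d\gamma)$ on $\xi>0$. The choice $Q=\delta_0$ is their Dirichlet process mixture (DPM). Their experiments use

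$$
Q(\mathrm d\gamma)\propto e^{-10/(1-\gamma)}\,\mathrm d\gamma. \tag{4}
$$

### 3.2 Expectations and evidence when coincidences are rare

Both (2) and (3) simplify in the coordinates

$$
t=\log\frac{\alpha+N}{2-d},\qquad u=1+\frac1{1-d}.
$$

**Proposition 1 (Posterior mean).** *Suppose that $N\to\infty$ and $\Delta\log N=o(N)$. Uniformly over parameters with $p(\mathbf x\mid d,\alpha)>0$, we have $t\ge\log(N/4)$ for large $N$, and $G=(1+o(1))(t+u)$.*

**Proposition 2 (Evidence ratio).** *Let $\mathbf x,\mathbf y$ be samples of size $N$ with $D=K(\mathbf y)-K(\mathbf x)>0$. Wherever $p(\mathbf y\mid d,\alpha)>0$,*

$$
\log\frac{p(\mathbf y\mid d,\alpha)}{p(\mathbf x\mid d,\alpha)}
=\sum_{l=K(\mathbf x)}^{K(\mathbf y)-1}\log\frac{\alpha+ld}{2-d}
+\big(D+T(\mathbf y)-T(\mathbf x)\big)\log u+S(\mathbf y)-S(\mathbf x)+r,
$$

*where $|r|\le(S(\mathbf x)+S(\mathbf y))/u$.*

Informally, changing the data tilts the posterior by a function of the form $t+v\log u$, while the estimate is the posterior mean of $t+u$. The level curves of these two functions are tangent at $u=v$. The lower bound exploits this tangency.

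## 4 Theoretical Limits of Pitman–Yor Mixtures

We begin with the priors that are approximately flat in entropy. Put

$$
a=2R-\phi_2,\qquad b=\min\{\phi_3,\ R+\phi_3-2\phi_2\}.
$$

In the range (1) we have $b>0$. We also have $R<a<h_1$, since $a=\max_{1\le s\le2}\{(2-s)R+(s-1)h_s\}$.

**Theorem 3.** *Fix $\theta\in\Theta$ and $\frac23h_3<R<h_1$.*

*(a) Let $Q$ be a fixed probability measure on $[0,1)$, and let $\gamma^*\in[0,1]$ be the supremum of its support. Then*

$$
\hat H_Q/L\ \xrightarrow{P}\ \frac{a}{1-\gamma^*},
$$

*where the limit is $\infty$ if $\gamma^*=1$.*

*(b) For the prior (4) and every $\beta<b$, we have $P(e^{\beta L}\le\hat H_Q<\infty)\to1$.*

Thus the limit depends on $Q$ only through the endpoint of its support. DPM underestimates by a constant factor throughout this range. Every other choice overestimates when $R$ is close to $h_1$. The prior (4) gives very little weight to heavy tails, but its support reaches $\gamma=1$, and the data overcome the penalty.

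For example, take i.i.d. bits with rate $0.1$ and $R=0.2$. The entropy is about $0.325L$, DPM returns about $0.222L$, and PYM eventually exceeds $e^{0.022L}$ with high probability.

One might try to repair the estimator by giving up flatness, or by letting the prior depend on the word length and sample size. Our main result rules out all such repairs.

**Theorem 4.** *Let $U\subset\Theta$ be nonempty and open, and let $0<R<\sup_Uh_1$. There is $c>0$ such that, for all sufficiently large $L$,*

$$
\inf_\mu\ \sup_{\theta\in U}\ P_\theta\Big(\big|\hat H_\mu-H(\pi_\theta)\big|\ge cL\Big)\ge c.
$$

*The infimum is over all mixing measures of Section 3.1. In particular, $\mu$ may depend on $L$, $N$ and $U$.*

The supremum over $\theta$ cannot be dropped, since a prior may be tuned to one known entropy. The set $U$, however, may be as small as we please.

The next result shows that the threshold in Theorem 4 is exact, and that the multiplicities determine the entropy per bit well below it.

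**Theorem 5.** *Let $\Theta_0\subset\Theta$ be compact and let $\delta>0$.*

*(a) For the point mass $\mu$ at $(d,\alpha)=(0,1)$, we have $\mathbb E_\theta|\hat H_\mu-H(\pi_\theta)|\to0$, uniformly over $\theta\in\Theta_0$ with $R\ge h_1+\delta$.*

*(b) There is an estimator $\tilde H$, which uses the data only through the numbers of coinciding pairs, triples and quadruples, such that $\mathbb E_\theta|\tilde H-H(\pi_\theta)|=o(L)$, uniformly over $\theta\in\Theta_0$ with $R\ge\frac34h_4+\delta$.*

Part (a) is essentially the known behavior of the plugin estimator. Part (b) combines the collision estimates of Rényi entropy (Acharya et al., 2017) with an identifiability argument. For three rates near a small value $p$, the exponent $h_1$ is about $p\log(1/p)$, while $\frac34h_4$ is about $p$. So no fixed power of the sample size sufficient in (b) suffices for Pitman–Yor mixtures at all rates.

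## 5 Conclusion

For words of independent bits with three unknown rates, the best sample-size exponent attainable by a Pitman–Yor mixture is that of the plugin estimator. The restriction comes from the Pitman–Yor family itself, since the multiplicities support a smaller exponent. Progress on this problem therefore requires other families of priors.

Our results are asymptotic and do not rule out useful gains at moderate word lengths. They also do not cover priors that use the internal structure of words. Whether Theorem 4 extends to all Gibbs-type priors remains open.

## Appendix A. Derivations of the Basic Approximations

### A.1 Proof of Proposition 1

If $d\ge0$, then $e^t\ge(N-1)/2$. If $d<0$, positive evidence requires $\alpha\ge K|d|$, so $e^t\ge K/2$. This gives the bound on $t$.

The recurrence $\psi(z+1)=\psi(z)+1/z$ turns (3) into

$$
G=\psi(\alpha+N+1)-\psi(2-d)+\frac{1-\Delta/(\alpha+N)}{1-d}-\frac K{\alpha+N}-\frac1{\alpha+N}\sum_w\sum_{j=2}^{n_w}\frac{n_w-d}{j-d}.
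$$

The digamma difference is $t+O(1)$, and $K/(\alpha+N)\le2$. For $2\le j\le n$ we have $(n-d)/(j-d)\le(n-1)/(j-1)$. The last term is therefore at most $\Delta(1+\log N)/(N-1)=o(1)$ in absolute value. Thus $G=t+(1-o(1))u+O(1)$, and $t\to\infty$. ∎

### A.2 Proof of Proposition 2

Exactly $\Delta-T$ words are repeated, and $1/u=(1-d)/(2-d)$. Hence

$$
\prod_w\prod_{j=1}^{n_w-1}(j-d)=(2-d)^\Delta\,u^{T-\Delta}\prod_w\prod_{j=2}^{n_w-1}\frac{j-d}{2-d}.
$$

Now $(j-d)/(2-d)=(1-1/u)(j-1)+1/u$. By concavity, its logarithm lies between $(1-1/u)\log(j-1)$ and $\log(j-1)$. The logarithm of the last double product thus lies in $[S-S/u,\,S]$. Substitute in (2) and take the ratio. ∎

### A.3 Occupancy statistics

Let $z_i=\log((1-\theta_i)/\theta_i)>0$. Call $\theta$ *nonlattice* if some ratio $z_i/z_j$ is irrational. The next lemma uses exponential tilting (Bahadur and Ranga Rao, 1960) and Mellin inversion (Flajolet et al., 1995).

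**Lemma 6.** *Let the data come from $\pi_{\theta_L}$, where $\theta_L\to\theta\in\Theta$ and $R<h_1(\theta)$. Evaluate $\phi_k,s_k$ at $\theta$.*

*(i) $\mathbb E\Delta=e^{\phi_2L+o(L)}$ and $\mathbb ET=e^{\phi_3L+o(L)}$. Moreover, $\operatorname{var}\Delta=O(\mathbb E\Delta)$, $\operatorname{var}T=O(\mathbb ET)$ and $\mathbb ES=O(\mathbb ET)$.*

*(ii) If $\phi_2>0$, then $\operatorname{var}K\asymp\mathbb E\Delta$, and $\Delta-T\to\infty$ in probability.*

*(iii) If $\phi_2>0$, $s_2<2$ and $\theta$ is nonlattice, then $\mathbb ET/\mathbb E\Delta\to2-s_2$.*

**Proof.** Put $\lambda_w=N\pi_{\theta_L}(w)$ and fix $k\in\{2,3\}$. Let $s$ minimize $\sum_w\lambda_w^s$ on $[1,k]$, with minimum $W$. Then $s\to s_k>1$ and $W=e^{\phi_kL+o(L)}$.

Draw $w$ with probability $\lambda_w^s/W$, and set $X=\log\lambda_w$. Up to an additive constant, $X$ is a sum of $L$ independent bounded variables whose variances are bounded below. By minimality, $\mathbb EX=0$ if $s<k$, and $\mathbb EX\le0$ if $s=k$. The Berry–Esseen theorem gives three facts:

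- Every unit interval has probability at most $C/\sqrt L$.
- If $s<k$, then $P(-C_0\le X\le0)\ge c/\sqrt L$ for a large constant $C_0$.
- If $s=k$, then $P(X\le0)\ge1/3$ for large $L$.

Consequently,

$$
\begin{aligned}
\sum_{\lambda_w>1}\lambda_w\log(e\lambda_w)&=W\,\mathbb E\big[(1+X)e^{-(s-1)X};X>0\big]\le CW/\sqrt L,\\
\sum_{\lambda_w\le1}\lambda_w^k&=W\,\mathbb E\big[e^{(k-s)X};X\le0\big]\in\big[cW/\sqrt L,\ W\big].
\end{aligned}\tag{5}
$$

(i) For a binomial count $n$ with mean $\lambda$, the variable $(n-k+1)_+$ has mean of order $\min(\lambda,\lambda^k)$, and variance at most of that order. Also, $\mathbb E[(n-2)\log n;\,n\ge3]\le C\min(\lambda,\lambda^3)\log(e+\lambda)$. Increasing functions of distinct multinomial counts have nonpositive covariance (Joag-Dev and Proschan, 1983). Summing over $w$ and using (5) proves (i).

(ii) Hwang and Janson (2008, Theorem 2.3 and Lemma 4.2) show that $\operatorname{var}K\ge c\sum_{\lambda_w\le1}\lambda_w^2-C$, with absolute constants. By (5), this sum has order $\mathbb E\Delta$. The upper bound on the variance is in (i). The number of repeated words has mean at least $c\sum_{\lambda_w\le1}\lambda_w^2\to\infty$, and variance at most its mean.

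(iii) Take $k=2$. The total variation distance between Binomial$(N,p)$ and Poisson$(Np)$ is at most $p$ (Barbour and Hall, 1984). Since $(n-j)_+=n-\min(n,j)$, replacing the counts by Poisson counts changes $\mathbb E\Delta$ and $\mathbb ET$ by $O(1)$.

For a Poisson count, $\mathbb E(n-1)_+=f(\lambda)=\lambda-1+e^{-\lambda}$ and $\mathbb E(n-2)_+=2f(\lambda)-\lambda f'(\lambda)$. For $1<s<2$, Mellin inversion gives

$$
f(\lambda)=\frac1{2\pi}\int_{\mathbb R}\Gamma(-s-i\tau)\lambda^{s+i\tau}\,\mathrm d\tau .
$$

Let $\chi(\tau)=\mathbb Ee^{i\tau X}$. Up to $O(1)$, the two means are then $\frac W{2\pi}\int F(s+i\tau)\chi(\tau)\,\mathrm d\tau$, with $F(\zeta)=\Gamma(-\zeta)$ and $F(\zeta)=(2-\zeta)\Gamma(-\zeta)$ respectively. Independence gives

$$
|\chi(\tau)|\le\exp\Big(-cL\sum_{j=1}^3\sin^2\big(\tau z_j(\theta_L)/2\big)\Big).
$$

Hence the integral of $\sqrt L|\chi|$ over any unit interval is bounded. Since $F$ decays exponentially, the range of large $|\tau|$ is uniformly negligible on the scale $L^{-1/2}$. On compact sets excluding zero, $\chi$ is exponentially small, because $\theta$ is nonlattice. Near zero, the central limit theorem and dominated convergence apply. Thus $\sqrt L\int F\chi\to C_1F(s_2)$, with the same $C_1>0$ for both choices of $F$. Taking the ratio proves (iii). ∎

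**Lemma 7.** *Consider a fixed number of sequences of sources satisfying Lemma 6(ii), with values of $\mathbb E\Delta$ of the same order. Let $D_i$ be integers such that the numbers $\mathbb E_iK-D_i$ lie within $O(1)$ of one another. Then their samples $\mathbf x_i$ can be coupled so that all $K(\mathbf x_i)-D_i$ coincide with probability at least $c>0$.*

**Proof.** Hwang and Janson (2008, Theorem 2.1) prove that, for every discrete distribution and sample size with $\sigma^2=\operatorname{var}K>0$,

$$
\sup_y\left|P\big(K=\lfloor\mathbb EK+y\sigma\rfloor\big)-\frac{e^{-y^2/2}}{\sqrt{2\pi}\,\sigma}\right|\le\frac C{\sigma^2},
$$

with $C$ absolute. Our standard deviations are all of one order $\sigma\to\infty$. So each $K(\mathbf x_i)-D_i$ gives mass at least $c/\sigma$ to every integer in a common interval of length $\sigma$. Couple these variables on their common mass, and draw the samples from their conditional laws given $K$. ∎

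### A.4 Local coordinates for the sources

Let $\kappa(s,z)=z/(4\cosh^2(sz/2))$. Differentiation gives

$$
3\frac{\partial\Lambda(s)}{\partial z_i}=s\int_1^s\kappa(y,z_i)\,\mathrm dy,\qquad
3\frac{\partial\Lambda'(s)}{\partial z_i}=\int_1^s\kappa(y,z_i)\,\mathrm dy+s\,\kappa(s,z_i). \tag{6}
$$

Call three nonzero finite measures *ordered* if they are carried by disjoint, successive intervals within a compact subset of $(0,\infty)$. Single points count as intervals.

**Lemma 8.** *For ordered triples $(\nu_i)$ and $(\nu'_j)$, the matrix $\big[\iint\kappa\,\mathrm d\nu_i\,\mathrm d\nu_j'\big]$ is nonsingular. In particular, if $\theta$ has distinct coordinates, then the following maps have nonsingular derivatives at $\theta$:*

$$
\theta\mapsto(h_1,\Lambda(s),\Lambda'(s))\quad(s>1),\qquad\theta\mapsto(h_1,\Lambda(2),\Lambda(s))\quad(s>2).
$$

**Proof.** We use a criterion from Karlin (1968, Chapter 2). If a smooth kernel $k$ on $\mathbb R^2$ satisfies $\det[\partial_x^i\partial_y^jk]_{0\le i,j<m}>0$ everywhere for $m=1,2,3$, then $\det[k(x_i,y_j)]>0$ for all strictly increasing triples.

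Take $k(x,y)=f(x-y)$ with $f(x)=\cosh^{-2}(e^x)$, and put $g=-(\log f)''$. The three determinants are

$$
f,\qquad f^2g,\qquad f^3g^2\big(2g-(\log g)''\big).
$$

With $\rho=e^x$, we have $g=g_1+g_2$, where $g_1=2\rho\tanh\rho>0$ and $0<g_2=2\rho^2/\cosh^2\rho<2$. Both terms are log-concave in $x$, since $(\log g_1)'=1+2\rho/\sinh2\rho$ is decreasing and $(\log g_2)''=-g$. Moreover,

$$
0\le(\log(g_1/g_2))'=\rho\coth\rho+\rho\tanh\rho-1\le g_1,
$$

where the upper bound follows from $\rho\le\sinh\rho\cosh\rho$. Therefore

$$
(\log g)''\le\frac{g_1g_2}{g^2}\big[(\log(g_1/g_2))'\big]^2\le g_1g_2<2g.
$$

The criterion applies. Substituting $x=\log(s/2)$ and $y=-\log z$, we see that $\det[\kappa(s_i,z_j)]$ has one strict sign on increasing triples. Integrating proves the first claim.

By (6), after row operations, the two derivatives correspond to the triples $(\delta_1,\mathrm{Leb}_{(1,s)},\delta_s)$ and $(\delta_1,\mathrm{Leb}_{(1,2)},\mathrm{Leb}_{(2,s)})$, paired with point masses at the $z_i$. ∎

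## Appendix B. Proof of Theorem 3

By (1) and Lemma 6, we may restrict attention to data with

$$
\Delta=e^{\phi_2L+o(L)},\qquad T=e^{\phi_3L+o(L)},\qquad\Delta-T\ge3.
$$

Proposition 1 then applies. Put $\varepsilon=1-d$. Under the prior, $0<\varepsilon\le1$ and $\alpha>0$, and

$$
1/\varepsilon-1\le\xi\gamma\le1/\varepsilon,\qquad\xi(1-\gamma)=\log(\alpha+1)+O(1). \tag{7}
$$

In particular $\xi\le t+u+O(1)$, so the set $\{t+u\le y\}$ has prior mass at most $y+O(1)$.

*Step 1: Bounds on the evidence.* Rewrite (2) as

$$
p=\prod_{l=1}^{K-1}\Big(1-\frac{\varepsilon l}{\alpha+l}\Big)\cdot\prod_{j=K}^{N-1}\frac1{\alpha+j}\cdot\varepsilon^{\Delta-T}\prod_w\prod_{j=2}^{n_w-1}(j-1+\varepsilon).
$$

For fixed data, this formula and (7) give $p=O(\xi^{-3})$ and $G=O(\xi)$ as $\xi\to\infty$, uniformly in $\gamma$. So the posterior exists and $\hat H_Q$ is finite.

Define

$$
M=\frac{K(K-1)}2,\qquad\omega=\frac{\varepsilon M}{(\alpha+K)\Delta},\qquad I(\omega)=\omega-1-\log\omega .
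$$

The logarithm of the first product lies between $-\varepsilon M/\alpha$ and $-\varepsilon M/(\alpha+K)$. That of the second lies between $-\Delta\log(\alpha+K)-\Delta^2/\alpha$ and $-\Delta\log(\alpha+K)$. That of the double product lies between $S$ and $S+T\varepsilon$.

Set $\ell=\log p-S-\Delta\log(\Delta/M)+\Delta$. The posterior is proportional to $e^\ell\mu$, and

$$
-\frac{(1+\omega)\Delta N}\alpha\ \le\ \ell+\Delta I(\omega)-T\log\frac1\varepsilon\ \le\ T\varepsilon. \tag{8}
$$

Since $\log y+1/y$ increases for $y\ge1$, it follows that

$$
u\le y\quad\Longrightarrow\quad\ell\le-\Delta I(\omega)+T\log y+T/y. \tag{9}
$$

*Step 2: The ridge.* Fix $\gamma$. The inequality $\psi'(y)>1/y$ gives $|\partial_\xi\log\varepsilon|\le\gamma$ and $|\partial_\xi\log(\alpha+K)|\le1-\gamma$. Hence $\log\omega$ is 1-Lipschitz in $\xi$. It is positive at $\xi=0$ and tends to $-\infty$.

The *ridge* $\{|\log\omega|\le1/N\}$ therefore has $\xi$-length at least $1/N$ for every $\gamma$. On it, by the definition of $\omega$ and then (7),

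$$
\Delta I(\omega)\le1,\qquad\alpha+K=\varepsilon e^{aL+o(L)},\qquad1/\varepsilon\le CL/(1-\gamma). \tag{10}
$$

*Step 3: Lower bound in (a).* Choose $\gamma_1\le\gamma_2<1$ with $Q([\gamma_1,\gamma_2])>0$, and put $u_1=aL\gamma_1/(1-\gamma_1)$. Consider the part of the ridge with $\gamma\in[\gamma_1,\gamma_2]$. Since $a>R$, (10) gives $\alpha=e^{aL+o(L)}$ there. Then (7) gives $1/\varepsilon\ge(1-o(1))u_1$, and (1) gives

$$
\Delta N/\alpha=e^{(2\phi_2-R)L+o(L)}=o(T).
$$

By (8),

$$
\int e^\ell\,\mathrm d\mu\ge\exp\big(T\log\max(u_1,1)-o(T)\big). \tag{11}
$$

Fix $\eta\in(0,1)$. The set $\{t+u\le(1-\eta)(aL+u_1)\}$ has prior mass $O(L)$, and each of its points satisfies one of two conditions.

- If $t\le(1-\eta)aL$, then $\omega\ge e^{cL}$, since $u=O(L)$. So (9) gives $\ell\le-T$.
- If $u\le(1-\eta)u_1$, which requires $\gamma_1>0$, then (9) gives $\ell\le T\log u_1-\eta T+o(T)$.

By (11), the posterior probability of this set tends to zero. Proposition 1 now gives $\liminf\hat H_Q/L\ge a/(1-\gamma_1)$. We may take $\gamma_1$ arbitrarily close to $\gamma^*$.

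*Step 4: Upper bound in (a).* Suppose that $\gamma^*<1$. By (7), $t+u\le t/(1-\gamma^*)+O(1)$ on the support of the prior. On the set $\{t>(1+\eta)aL\}$ we have $\log\omega\le aL+o(L)-t\le-ct$. Hence (9) gives

$$
\ell\le\Delta(1-ct)+T(1+\log(Ct))\le-c\Delta t/2.
$$

Since $G$ and $\xi$ are $O(t)$, we have $Ge^\ell\le e^{-\Delta-\xi}$ on this set for large $L$. By (11), it contributes $o(1)$ to $\hat H_Q$. Elsewhere $G\le(1+\eta+o(1))aL/(1-\gamma^*)$. This proves (a).

*Step 5: Proof of (b).* Let $0<\beta<b$ and $V=e^{\beta L}$. Consider the part of the ridge with $V\le1/(1-\gamma)\le2V$. Its prior mass is at least $ce^{-20V}/(NV)$, which is $e^{-o(T)}$ because $\beta<\phi_3$.

We have $a-\beta>R+\phi_2-\phi_3\ge R$. So (10) gives $\alpha\ge e^{(a-\beta)L-o(L)}$ on this part of the ridge. It follows that $1/\varepsilon\ge V$ there, by (7), and that

$$
\Delta N/\alpha\le e^{(2\phi_2-R+\beta)L+o(L)}=o(T).
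$$

Thus $\int e^\ell\,\mathrm d\mu\ge\exp(T\log V-o(T))$.

The set $\{t+u\le V/2\}$ has prior mass $O(V)$, and on it (9) gives $\ell\le T\log(V/2)+o(T)$. Its posterior probability tends to zero, so $\hat H_Q\ge V/3$ for large $L$. As $\beta<b$ was arbitrary, (b) follows. ∎

## Appendix C. Proof of Theorem 4

Choose a nonlattice $\theta\in U$ with distinct coordinates and $R<h_1(\theta)$. We also require that $R$ differ from each of $\frac12h_2$, $\frac23h_3$, $-\Lambda'(2)$ and $-\Lambda'(3)$ at $\theta$. These are nonconstant analytic functions, so the requirements remove only a null set from a nonempty open set. None of the choices or constants below depends on $\mu$.

*Step 0: No triple coincidences.* Suppose that $R<\frac23h_3$. By Lemma 8, there is a nearby $\theta'\in U$ with the same $\Lambda(2)$ and a different $h_1$. Under both sources, $N^3e^{L\Lambda(3)}\to0$. Hence $T=0$ with probability tending to one, and $\mathbb E\Delta=\binom N2e^{L\Lambda(2)}+o(1)$.

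If $R<\frac12h_2$, both samples have $\Delta=0$ with probability tending to one. Otherwise, Lemma 7 couples their values of $K$. In either case the multiplicities coincide with probability bounded below, while the entropies differ by a multiple of $L$. The theorem follows in this range.

From now on, $R$ lies in the range (1).

*Step 1: More concentrated coincidences, but less entropy.* There are two cases.

- If $\phi'(2)>0$, then $s_2<2$. The differentials in $\theta$ satisfy $\mathrm d\phi_2=\mathrm d\Lambda(s)$ and $\mathrm ds_2=-\mathrm d\Lambda'(s)/\Lambda''(s)$ at $s=s_2$. By Lemma 8, $(h_1,\phi_2,s_2)$ are local coordinates. Choose $\theta'$ with the same $\phi_2$, smaller $h_1$ and smaller $s_2$. We may take $\theta'$ nonlattice, because lattice points lie on countably many smooth curves, which cannot cover an open piece of a surface.
- If $\phi'(2)<0$, then $s_3>2$. Here $\mathrm d\phi_2=\mathrm d\Lambda(2)$, and $\mathrm d\phi_3=\mathrm d\Lambda(s)$ at $s=s_3$. By Lemma 8, $(h_1,\phi_2,\phi_3)$ are local coordinates. Choose $\theta'$ with the same $\phi_2$, smaller $h_1$ and larger $\phi_3$.

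In both cases take $\theta'\in U$ inside the coordinate neighborhood, and so close to $\theta$ that (1) still applies. Put

$$
h=h_1(\theta),\qquad\eta=\frac{h-h_1(\theta')}6,\qquad J=\lceil h/\eta\rceil,
$$

$$
v_0=\sqrt L,\qquad v_i=i\eta L\quad(1\le i\le J).
$$

*Step 2: Tuning the sources.* For each $0\le i\le J$, we claim that there is a point $\theta^{(i)}$, depending on $L$ and tending to $\theta'$, such that

$$
\mathbb E_\theta\Delta-\mathbb E_{\theta^{(i)}}\Delta=\big(\mathbb E_{\theta^{(i)}}T-\mathbb E_\theta T\big)/v_i. \tag{12}
$$

To see this, move from $\theta'$ along the $\phi_2$ coordinate, and use Lemma 6(i) together with $0\le T\le\Delta$. At any fixed point with smaller $\phi_2$, the left side exceeds the right for large $L$. At any fixed point with larger $\phi_2$, the reverse holds. The intermediate value theorem proves the claim.

Since $v_i\to\infty$, equation (12) implies $\mathbb E_{\theta^{(i)}}\Delta\sim\mathbb E_\theta\Delta$. It follows that $\mathbb E_{\theta^{(i)}}T\ge(1+c)\mathbb E_\theta T$, by Lemma 6(iii) in the first case of Step 1 and by Lemma 6(i) in the second. Let $D_i$ be the common value in (12), rounded up. It grows exponentially in $L$.

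Draw $\mathbf x$ from $\pi_\theta$ and $\mathbf y_i$ from $\pi_{\theta^{(i)}}$, coupled as in Lemma 7. Apply Chebyshev's and Markov's inequalities with Lemma 6(i). With probability at least some $c_0>0$, every sample has $\Delta\le Ne^{-cL}$, and for all $i$,

$$
\begin{gathered}
K(\mathbf y_i)-K(\mathbf x)=D_i,\qquad T(\mathbf y_i)-T(\mathbf x)=(1+o(1))v_iD_i,\\
S(\mathbf x)+S(\mathbf y_i)\le v_iD_i\sqrt{\log L}.
\end{gathered}\tag{13}
$$

We work on this event.

*Step 3: Comparing the evidence.* Discard the parameters with $p(\mathbf x\mid d,\alpha)=0$, since they also give zero evidence to each $\mathbf y_i$. Among the rest, define

$$
A=\{t+u\ge(h-\eta)L\},\qquad B=\{t+u\le(h-4\eta)L\}.
$$

Partition $A$ into $A_i=A\cap\{i\eta L\le u<(i+1)\eta L\}$ for $0\le i<J$, and $A_J=A\cap\{u\ge J\eta L\}$. We claim that, for each $i$,

$$
\inf_{A_i}\frac{p(\mathbf y_i\mid d,\alpha)}{p(\mathbf x\mid d,\alpha)}\ \ge\ e^{\eta L}\sup_B\frac{p(\mathbf y_i\mid d,\alpha)}{p(\mathbf x\mid d,\alpha)}. \tag{14}
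$$

First, on $A$ we have $\alpha+ld\ge(\alpha+N)/8$ for $N/2\le l<N$. For $d\ge1/2$ this follows from $\alpha>-1$. For $d<1/2$ we have $u<3$, so $e^t\ge2N$, because $R<h-6\eta$. Then

$$
\alpha+ld\ge\alpha+N-N(2-d)\ge(\alpha+N)/2.
$$

In particular, $p(\mathbf y_i\mid d,\alpha)>0$ on $A$. Points of $B$ where it vanishes do not affect (14), and we ignore them.

Let $\bar t$ be the average of the $D_i$ terms of the sum in Proposition 2. Then $\bar t\le t$ everywhere, and $\bar t\ge t-\log8$ on $A$. Put $v=1+(T(\mathbf y_i)-T(\mathbf x))/D_i$, so that $v\sim v_i$. By Proposition 2 and (13), the log evidence ratio is a constant plus $D_i\Phi$, where

$$
\Phi=\bar t+v\log(u/v)+v+r',\qquad|r'|\le v_i\sqrt{\log L}/u.
$$

*Upper bound on $B$.* We always have $v\log(u/v)+v\le u$. If $i=0$ or $u\ge\sqrt L$, then $r'=o(L)$. In the remaining case, $v\asymp L$ and $1\le u<\sqrt L$, so

$$
v\log(u/v)+v+r'\le-(\tfrac12-o(1))\,v\log L<0.
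$$

In all cases, $\Phi\le(h-4\eta)L+o(L)$ on $B$.

*Lower bound on $A_i$.* If $i=0$, then $t\ge(h-2\eta)L$ and $v\log(u/v)+v+r'\ge-o(L)$. If $i\ge1$, then $u\ge v_i$, so $v\log(u/v)+v+r'\ge v_i-o(L)$. Also $t+v_i\ge(h-2\eta)L$; for $i=J$ this uses $t\ge0$. In all cases, $\Phi\ge(h-2\eta)L-o(L)$ on $A_i$.

Since $D_i\ge1$, these two bounds prove (14).

*Step 4: One estimate must fail.* Fix any $\mu$, and suppose that all $J+2$ estimates are within $\eta L/2$ of their targets. Then all the posteriors exist and, for large $L$,

$$
\hat H_\mu(\mathbf x)\ge(h-\eta/2)L,\qquad\hat H_\mu(\mathbf y_i)\le(h-5\eta)L. \tag{15}
$$

Write $m(\cdot)=\int p(\cdot\mid d,\alpha)\,\mathrm d\mu$. By Proposition 1, the complement of $A$ contributes at most $(h-\eta)L+o(L)$ to $\hat H_\mu(\mathbf x)$. Hence, for some $i$,

$$
\int_{A_i}(t+u)\,p(\mathbf x\mid d,\alpha)\,\mathrm d\mu\ge m(\mathbf x).
$$

By (15), Proposition 1 and Markov's inequality, the posterior probability of $B$ given $\mathbf y_i$ is at least a constant $c_1>0$. Let $\rho$ be the supremum in (14). Then $c_1m(\mathbf y_i)\le\rho\,m(\mathbf x)$, and therefore

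$$
\int_{A_i}(t+u)\,p(\mathbf y_i\mid d,\alpha)\,\mathrm d\mu\ \ge\ e^{\eta L}\rho\,m(\mathbf x)\ \ge\ c_1e^{\eta L}m(\mathbf y_i).
$$

Proposition 1 gives $\hat H_\mu(\mathbf y_i)\ge c_1e^{\eta L}/2$, contradicting (15).

Thus, on an event of probability at least $c_0$, one of the $J+2$ estimates errs by at least $\eta L/2$. For one of the sources, this happens with probability at least $c_0/(J+2)$. ∎

## Appendix D. Proof of Theorem 5

**(a)** Since $0\le\psi(n+1)-\log n\le1/n$, formula (3) at $(d,\alpha)=(0,1)$ differs from the plugin estimate by $O((K+\log N)/N)$. Choose $\beta\in(0,1)$ with $h_{1-\beta}\le h_1+\delta/2$ on $\Theta_0$. With $\lambda_w=N\pi_\theta(w)$,

$$
\mathbb EK/N\le\sum_w\pi_\theta(w)\lambda_w^{-\beta}\le e^{-\beta\delta L/2}.
$$

By Jensen's inequality, the absolute bias of the plugin estimate is at most

$$
\sum_w\pi_\theta(w)\log(1+1/\lambda_w)\le\beta^{-1}e^{-\beta\delta L/2}.
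$$

Its variance is $O(\log^2N/N)$ (Antos and Kontoyiannis, 2001). This proves (a).

**(b)** We first show that $(\Lambda(2),\Lambda(3),\Lambda(4))$ determines $\theta$ up to order. Suppose that two different unordered triples $z,z'$ give the same values. The step function

$$
D(y)=\#\{i:z_i>y\}-\#\{i:z_i'>y\}
$$

is nonzero and has compact support in $(0,\infty)$. Its total variation is at most six, so it changes sign at most twice. We can therefore write $D(y)\,\mathrm dy=\pm\nu_1'\pm\nu_2'\pm\nu_3'$ for an ordered triple of measures. By (6),

$$
\int D(y)\int_j^{j+1}\kappa(s,y)\,\mathrm ds\,\mathrm dy=0,\qquad j=1,2,3,
$$

which contradicts Lemma 8. By compactness, $h_1$ is thus a uniformly continuous function of $(\Lambda(2),\Lambda(3),\Lambda(4))$ on $\Theta_0$.

For $j=2,3,4$, the statistic $\hat Z_j=\sum_w\binom{n_w}j\big/\binom Nj$ has mean $e^{L\Lambda(j)}$. Negative association and binomial moment bounds give

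$$
\operatorname{var}\sum_w\binom{n_w}j\le C\sum_w\big(\lambda_w^j+\lambda_w^{2j-1}\big)\le C\big(\|\lambda\|_j^j+\|\lambda\|_j^{2j-1}\big).
$$

Since $\|\lambda\|_j\ge\|\lambda\|_4\ge e^{\delta L}$, the relative variance of $\hat Z_j$ is $O(e^{-\delta L})$.

Let $\tilde\theta\in\Theta_0$ minimize $\max_{j=2,3,4}|\Lambda_{\tilde\theta}(j)-L^{-1}\log\hat Z_j|$, choosing arbitrarily if some $\hat Z_j$ vanishes. Set $\tilde H=Lh_1(\tilde\theta)$. Uniform continuity gives $h_1(\tilde\theta)-h_1(\theta)\to0$ in probability, uniformly in $\theta$. The difference is bounded, so it also converges in mean. ∎
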